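# Genetic Programming with XOR and Crossover Evolves Parity in Polynomial Time When Training Rows Arrive Gradually

Claude

*Autonomous unpublished manuscript*

## Abstract

Parity is the standard example of a function that genetic programming (GP) cannot evolve efficiently. It is not evolvable in Valiant's model, and exponential lower bounds are known for simple GP systems even when XOR is the only available function. We prove that, with this function set and noise-free labels, GP systems with a population and crossover evolve parities of $n$ variables in polynomial time.

The first system uses two-parent concatenation crossover at any constant rate in $(1/2,1)$, tournaments of logarithmic size, and one fresh uniformly random training row per generation. With high probability it finds the exact target in $O(n)$ generations with $O(n)$ individuals. Given the complete truth table instead, it needs exponential time. The second system uses Koza's subtree crossover with uniform node selection, together with tree editing, brood selection and a slowly growing random training set. With high probability it finds any parity of at least $13\log_2 n$ variables in $O(n^6\log n)$ evaluations.

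Finally, we show that the first system's population size, number of rows and number of program executions are asymptotically optimal among polynomial-time algorithms that only observe whether XOR programs are right or wrong on uniformly random rows.

## 1. Introduction

A genetic programming system searches for a program by varying syntax trees and selecting those that make few errors on a training set (Koza, 1992). Its operators are meant to be reusable across problems. Lissovoi and Oliveto (2019) therefore asked which classes of functions GP can evolve efficiently, and which call for an algorithm designed by a human.

Runtime analyses of this question have centred on one easy and one hard problem. Conjunctions are easy. They can be evolved with minimal components (Mambrini & Oliveto, 2016), with superfluous terminals (Lissovoi & Oliveto, 2019), and to small error with a complete instruction set (Doerr, Lissovoi, & Oliveto, 2023). The parity function $\text{XOR}_n$ is hard. With the function set $\{\text{XOR}\}$ and the complete truth table, exponential lower bounds hold for tree-based local search (Mambrini & Oliveto, 2016) and for $(1+1)$ Cartesian GP with fewer than $2n$ gates (Dang, Kalkreuth, & Opris, 2026).

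Two working assumptions accompany these results. One is that the hardness of parity is intrinsic to evolution, since parities are not learnable from statistical queries (Kearns, 1998) and hence are not evolvable (Valiant, 2009). The other is that the complete truth table is the most favourable training set, so that failure on it predicts failure on smaller ones (Lissovoi & Oliveto, 2019; Doerr et al., 2023).

In this paper we show that neither assumption extends to GP with populations and crossover. We keep the function and terminal sets of the known lower bounds, and assume correct labels throughout.

We first consider a generational GP whose crossover joins two parents under a new root. It has no mutation, and its tournaments have logarithmic size. When each generation is trained on a single uniformly random row, which is then discarded, it finds any parity within $3n$ generations with high probability (Theorem 7). On the complete truth table it does no better than guessing (Proposition 4).

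We then show that the effect does not depend on this crossover. Koza's subtree crossover also evolves $\text{XOR}_n$ in polynomial time, provided that trees are simplified, each group of three parents keeps the best of a large brood, and uniformly random rows are added to the training set gradually (Theorem 10). To our knowledge, these are the first polynomial runtime bounds for GP on $\text{XOR}_n$.

There is no conflict with Valiant's theorem. His model lets selection use only estimates of average performance, whereas our populations exploit the fact that many programs are judged on the *same* row. We prove that this resource is necessary. If each uniformly random row is used for at most $(1-\varepsilon)n$ executions, then every black-box algorithm needs exponential time on a random parity (Theorem 11).

The underlying mechanism is an implicit form of Gaussian elimination, which is the classical way of learning parities (Helmbold, Sloan, & Warmuth, 1992). The closest earlier work is Raghavendra's (2012) algorithm for linear equations. It filters a set of random vectors by one equation at a time and, over $\mathbb F_2$, refills the set with sums of three survivors. That idea is his, and Section 4 adapts it to small tournaments and mutation. Our two main theorems face obstacles that his algorithm avoids by design. A sum of *two* correct programs is wrong on every positive row, and subtree crossover rarely produces a sum of whole parents at all. Related phenomena are known in learning theory: single-example gradient descent on specially constructed networks escapes statistical query bounds (Abbe & Sandon, 2020), and learning parities efficiently from a stream requires quadratic memory (Raz, 2016).

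The next section defines the algorithms and the tools for their analysis. Section 3 treats two-parent concatenation, Section 4 arbitrary sequences of rows, and Section 5 subtree crossover. Section 6 proves the lower bounds, and Section 7 summarises the results and their limitations.

## 2. Preliminaries

We use $F=\{\text{XOR}\}$ and $L=\{x_1,\dots,x_n\}$. A program is identified with the vector $h\in\mathbb F_2^n$ marking the variables that occur in it an odd number of times. Its output on the input $u$ is $h\cdot u$, and sums of programs are sums in $\mathbb F_2^n$.

The target is a nonzero vector $f$ with $|f|$ ones. The problem $\text{XOR}_n$ is the case $|f|=n$. A row $u$ is *positive* if $f\cdot u=1$ and *negative* otherwise. A program is *fit* if it makes no error on the current training set.

An *execution* runs one program on one row, and an *evaluation* runs it on the current training set. An algorithm *finds* the target when it first creates a program equal to $f$. Every other program errs on exactly half of all inputs. Thus, among $Q$ created programs, $\lceil\log_2(Qn)\rceil$ fresh uniform rows eliminate all but the target with probability at least $1-1/n$.

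*Editing* (Koza, 1992) simplifies a tree without changing its function. Here it cancels pairs of equal leaves and arranges the remaining variables from left to right in increasing order, in a shape determined by their number. The zero program becomes a single leaf *false*. An edited tree has fewer than $2n$ nodes. A *random program* is the edited tree of a uniformly random vector.

A *tournament* of size $k$ draws $k$ members of the population uniformly with replacement, and returns the earliest of those with the fewest errors.

Figure 1 shows our first algorithm. Joining whole parents under a new root has been used by Oltean (2004) and analysed by Kötzing, Lagodzinski, Lengler, and Melnichenko (2018). Drawing a new training set in each generation is Random Subset Selection (Gathercole & Ross, 1994), and single-row training sets have been used against overfitting (Gonçalves & Silva, 2013).

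```
1: P_0 ← μ independent random programs
2: for t ← 0, 1, ... do
3:    evaluate P_t on the training set S_t
4:    repeat μ times, independently
5:       A ← Tournament(P_t)
6:       with probability p:  A ← XOR(A, Tournament(P_t))
7:       add A to P_{t+1}
```
Figure 1: The Concatenation GP.

Editing does not affect which functions this algorithm creates. With editing, the population occupies $O(\mu n)$ nodes. Without it, $T$ generations can be stored in $O(\mu(n+T))$ nodes by sharing subtrees.

### 2.1 Runtime Analysis Tools

We measure the diversity of a population by how evenly it splits on each input.

**Definition 1.** *The bias of a distribution over programs at the input $z$ is $b(z)=E\big((-1)^{h\cdot z}\big)$. The bias of a population is that of a uniformly chosen member.*

**Lemma 2.** *Let $h$ have bias $b$.*

*(a) Let $u$ be a row and $\sigma=(-1)^{f\cdot u}$. Then $h$ is correct on $u$ with probability $(1+\sigma b(u))/2$. Conditioned on this event, its bias is*
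$$b'(z)=\frac{b(z)+\sigma\, b(z+u)}{1+\sigma\, b(u)}.$$

*(b) The bias of a sum of independent programs is the product of their biases.*

*(c) For each $z$, the bias of a population of $\mu$ independent copies of $h$ differs from $b(z)$ by more than $\varepsilon$ with probability at most $2e^{-\mu\varepsilon^2/2}$.*

*(d) Suppose that $h$ always lies in $K^\perp$ for a subspace $K$. Then $b$ is a function on $\mathbb F_2^n/K$. If the sum of $|b(z)|$ over the nonzero elements of this quotient is less than 1, then every element of $K^\perp$ has positive probability.*

*Proof.* For (a), the indicator of being correct is $(1+\sigma(-1)^{h\cdot u})/2$. Part (b) follows from independence, and (c) is Hoeffding's (1963) inequality. For (d), Fourier inversion gives $\Pr(h=v)=|K^\perp|^{-1}\sum_{z\in\mathbb F_2^n/K}(-1)^{v\cdot z}b(z)$ for $v\in K^\perp$, and the term $z=0$ equals 1. □

We call the difference in (c) the *sampling error* at $z$. For constant $\varepsilon$ and $\mu\ge 4n/\varepsilon^2$, all $2^n$ sampling errors are at most $\varepsilon$ with probability $1-e^{-\Omega(n)}$.

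An *extended tournament* keeps drawing until it meets a fit member, and so returns a uniformly random fit member. Using the same draws for both kinds of tournament gives the following.

**Observation 3.** *If at least a third of the population is fit, a tournament of size $k$ and an extended tournament return the same member except with probability at most $(2/3)^k$.*

## 3. Concatenation GP on Parity

In this section we compare the two extreme choices of training set for the algorithm of Figure 1.

### 3.1 Complete Training Set

On the complete truth table, parity is a needle in a haystack (Langdon & Poli, 2002). We record the consequence for our setting.

**Proposition 4.** *Using the complete truth table, the Concatenation GP finds a given target within $T$ generations with probability at most $\mu(T+1)/(2^n-1)$, for all $\mu$, $k$ and $p$. Any algorithm that sees only the error counts of XOR programs on this table finds a uniformly random nonzero target among its first $Q$ programs with probability at most $Q/(2^n-1)$.*

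*Proof.* Until the target is found, every error count is $2^{n-1}$. The run therefore coincides with a run on constant fitness, which does not depend on $f$. This proves the second claim.

On constant fitness, the law of the Concatenation GP is invariant under invertible linear maps of $\mathbb F_2^n$. Each individual is thus equally likely to be any nonzero vector, and a union bound proves the first claim. □

### 3.2 Dynamic Training Sets of One Row

Now let $S_t=\{u_t\}$, where $u_0,u_1,\dots$ are independent and uniform. We will show that negative rows confine the population to a shrinking subspace containing $f$. Positive rows create large biases within this subspace, and selection copies these to other inputs. Crossover must remove them quickly enough for the population to keep spanning the subspace.

Fix $p\in(1/2,1)$, and let
$$g(b)=(1-p)b+pb^2,\qquad \varphi(a)=\frac{a+\theta}{1-\theta}.$$
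Note that $|g(b)|\le g(|b|)$ and that $g$ increases on $[0,\infty)$. We choose constants $\theta\in(0,1/3]$ and $\rho\in(0,1)$ such that
$$g(\varphi(a))\le\rho a\qquad\text{for all }a\in[\theta,p].\tag{1}$$
To see that this is possible, write $g(\varphi(a))/a=(\varphi(a)/a)(1-p+p\varphi(a))$ and let $\theta\to0$.

- For $a\in[\theta,\sqrt\theta]$, the ratio is at most $\frac{2}{1-\theta}(1-p+\varphi(\sqrt\theta))$, which tends to $2(1-p)<1$.
- For $a\in[\sqrt\theta,p]$, it is at most $\frac{1+\sqrt\theta}{1-\theta}(1-p+p\varphi(p))$, which tends to $1-p+p^2<1$.

Let $\varepsilon=\min\{1-p,(1-\rho)\theta/2\}$ and $a_i=\max\{\theta,\,p((1+\rho)/2)^i\}$. Let $r$ be the least index with $a_r=\theta$. By (1),
$$g(\varphi(a_i))+\varepsilon\le a_{i+1}.\tag{2}$$

Let $K_t$ be the span of the negative rows among $u_0,\dots,u_{t-1}$. Put $V_t=K_t^\perp$, $d_t=\dim V_t$ and $Z_t=\mathbb F_2^n/K_t$. We always have $f\in V_t$. If $P_t\subseteq V_t$, then its bias $b_t$ is a function on $Z_t$, and we define
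$$H_i=\{z\in Z_t:|b_t(z)|>a_i\},\qquad N_t=\sum_{z\in Z_t\setminus\{0\}}|b_t(z)|.$$

We call $P_t$ *spread* if $P_t\subseteq V_t$ and $|H_i|\le2^i$ for $0\le i\le r$. In that case $H_0=\{0\}$. We call the row $u_t$ *generic* if, as an element of $Z_t$, it lies outside $H_r+H_r$.

The next two lemmas assume extended tournaments. If $b'$ is the bias of the fit members of $P_t$, the offspring are then independent and have bias $g(b'(z))$.

**Lemma 5.** *If $P_t$ is spread and $u_t$ is generic, then at least a third of $P_t$ is fit. If, in addition, all sampling errors of $P_{t+1}$ are at most $\varepsilon$, then $P_{t+1}$ is spread.*

*Proof.* Write $u=u_t$. Since $0\in H_r$, we have $u\notin H_r$. Hence $|b_t(u)|\le\theta$, and the fit fraction is at least $(1-\theta)/2\ge1/3$. The fit members lie in the subspace $V_{t+1}$, and so do their offspring. By Lemma 2(a),
$$|b'(z)|\le\frac{|b_t(z)|+|b_t(z+u)|}{1-\theta}.\tag{3}$$

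As $u$ is generic, $z$ and $z+u$ cannot both lie in $H_r$, so one term in the numerator is at most $\theta$. For $z\notin H_i\cup(H_i+u)$ we obtain $|b'(z)|\le\varphi(a_i)$, and then $|b_{t+1}(z)|\le a_{i+1}$ by (2). Thus at most $2^{i+1}$ elements of $Z_{t+1}$ have absolute bias above $a_{i+1}$.

It remains to show that only 0 has absolute bias above $a_0=p$. By the case $i=0$, the only other candidate is $u$. If $u$ is negative, it equals 0 in $Z_{t+1}$. If it is positive, then $b'(u)=-1$ and $|b_{t+1}(u)|\le 2p-1+\varepsilon\le p$. □

Being spread does not by itself put the target in the population. For that we control the total bias.

**Lemma 6.** *Suppose that $P_t$ is spread, $u_t$ is generic, and the sampling errors of $P_{t+1}$ sum to at most $\xi\le1$ over $Z_{t+1}$. Then*
$$N_{t+1}\le\rho\,2^{d_{t+1}-d_t}N_t+2^{r+1}+1.$$
*If $u_t$ is negative, then also $N_{t+1}\le\rho N_t+\xi$.*

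*Proof.* By (3), the sum of $|b'(z)|$ over $Z_t\setminus\{0,u\}$ is at most $2N_t/(1-\theta)$. The elements of $H_r\cup(H_r+u)$ contribute at most $2^{r+1}$ to $\sum|g(b'(z))|$. Every other $z$ has $|b'(z)|\le\varphi(\theta)$, so together these contribute at most
$$(1-p+p\varphi(\theta))\frac{2N_t}{1-\theta}=\frac{g(\varphi(\theta))}{\theta}N_t\le\rho N_t.$$

If $u$ is positive, then $Z_{t+1}=Z_t$. If $u$ is negative, then $d_{t+1}=d_t-1$, and $z$ and $z+u$ become a single element of $Z_{t+1}$, which halves the sum. Adding the sampling errors proves the first claim.

For the second claim, every $z\notin\{0,u\}$ has $|b'(z)|\le\varphi(p)$. The halved sum is therefore at most
$$(1-p+p\varphi(p))\frac{N_t}{1-\theta}\le\frac{g(\varphi(p))}{p}N_t\le\rho N_t.\qquad□$$

**Theorem 7.** *For every constant $p\in(1/2,1)$ there are constants $C,c>0$ such that the following holds for every target. The Concatenation GP with $\mu\ge Cn$ and $k\ge8\ln\mu$, using one fresh uniformly random row per generation, finds the target within $3n$ generations with probability $1-O(n^{-c})$. For $\mu=\lceil Cn\rceil$ this takes $O(n^2)$ executions and $O(n^2)$ stored nodes.*

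*Proof.* Take $C=4/\varepsilon^2$, and first suppose that tournaments are extended. Choose a constant $\kappa\in(0,1/2)$ with $\rho^{1-2\kappa}4^\kappa\le1$. Let $d^*=\lfloor(\log_2n)/4\rfloor$ and $D=\lfloor\kappa d^*\rfloor$. We follow the run for at most $3n$ generations, and only while $d_t>D$.

*Sampling errors.* By Lemma 2(c), two statements hold throughout with probability $1-e^{-\Omega(n^{1/3})}$. All sampling errors are at most $\varepsilon$, and those of populations with $d_t\le d^*$ are at most $n^{-1/3}$. In the latter case they sum to at most $\xi=n^{-1/12}$. We assume both statements. In particular, $P_0$ is spread.

*Generic rows.* The row $u_t$ is uniform on $Z_t$ and independent of $P_t$. If $P_t$ is spread, it fails to be generic with probability at most $4^r2^{-d_t}$. At dimension $d\ge2$, a row lowers the dimension with probability $1/2-2^{-d}\ge1/4$, so in expectation at most four rows are drawn at that dimension. The probability of ever meeting a non-generic row is thus at most
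$$\sum_{d>D}4^{r+1}2^{-d}=n^{-\Omega(1)}.$$
We assume that none is met. By Lemma 5, all populations are then spread.

*Reaching a small dimension.* With probability $1-e^{-\Omega(n)}$, at least $n$ of the first $\lfloor 5n/2\rfloor$ rows are negative. Each generic negative row lowers the dimension by one. Hence the first times $t_1$ and $t_2$ at which $d_t$ equals $d^*$ and $2D$ satisfy $t_1\le t_2\le5n/2$.

Let $M=(2^{r+1}+1)/(1-\rho)$. Starting from $N_{t_1}\le2^{d^*}$, Lemma 6 and induction give
$$N_t\le M+\rho^{t-t_1}2^{d_t}\qquad(t\ge t_1).$$
For $t\ge t_2$ we have $t-t_1\ge d^*-2D$ and $d_t\le2D$. By the choice of $\kappa$, it follows that $N_t\le M+1$.

*Finding the target.* Choose a constant integer $q$ with $\rho^q(M+1)\le1/4$. The $D$ rows drawn from time $t_2$ onwards are all drawn at dimensions above $D$, and their labels are independent fair bits. They include $q$ consecutive negative rows except with probability at most $(1-2^{-q})^{\lfloor D/q\rfloor}=n^{-\Omega(1)}$.

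After these $q$ rows, the second bound of Lemma 6 gives $N_t\le1/4+q\xi$, which is below 1 for large $n$. By Lemma 2(d), the population then contains every element of $V_t$, including $f$. This happens by generation $t_2+D\le3n$.

Finally, at least a third of each population was fit. By Observation 3, ordinary tournaments produce the same run except with probability at most $6n\mu(2/3)^k=O(1/n)$. □

Restarting after every $3n$ generations gives an expected runtime of $O(n)$ generations.

## 4. Arbitrary Rows: Constructing Small Training Sets

With three parents, offspring inherit correctness on positive rows as well, and the rows need not be random. In the *three-parent Concatenation GP*, each offspring is the XOR of three independent tournament winners. With extended tournaments this is Raghavendra's (2012) algorithm. We show that, if old rows are retained, it tolerates tournaments of constant size and arbitrary mutations.

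**Theorem 8.** *There is a constant $C$ such that the following holds for the three-parent Concatenation GP with $\mu\ge Cn$ and $k\ge10$. Let each row $u_t$ be chosen by any rule, which may depend on the run so far, and let $S_t=\{u_0,\dots,u_t\}$. Let each offspring be mutated into an arbitrary XOR program, independently with a fixed probability of at most $1/20$. With probability at least $1-(T+1)e^{-n}$, for all $t\le T$:*

*(i) at least 91% of $P_t$ is correct on $u_0,\dots,u_{t-1}$;*

*(ii) these members have absolute bias at most $1/7$ at every input outside the span of those rows.*

*Proof.* The claim for $t=0$ follows from Lemma 2(c). Suppose that it holds at time $t$.

If $u_t$ lies in the span of the earlier rows, all members counted in (i) are fit. Otherwise at least $3/7$ of them are. In both cases at least 39% of $P_t$ is fit. By Lemma 2(a), the fit members have absolute bias at most $(2/7)/(6/7)=1/3$ outside the span of $S_t$.

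Call an offspring *regular* if it is not mutated and all its parents are fit. Offspring are irregular independently, each with probability at most $0.05+3\cdot0.61^{10}<0.08$. So at most 9% are irregular, except with probability $e^{-\Omega(\mu)}$. Regular offspring are correct on $S_t$, which gives (i).

Given which offspring are regular, these are independent and have absolute bias at most $1/27$ outside the span of $S_t$. Their sampling errors are all at most $0.01$, except with probability $2^{n+1}e^{-\Omega(\mu)}$. Irregular offspring make up at most 9% of those correct on $S_t$. Since $1/27+0.01+0.09<1/7$, claim (ii) follows. For large $C$, each step fails with probability at most $e^{-n}$. □

Lissovoi and Oliveto (2019) designed training sets of linear size for conjunctions by hand, and asked whether practical selection mechanisms can construct such sets. For parity, adding misclassified rows suffices, as in counterexample-driven GP (Krawiec, Błądek, & Swan, 2017).

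**Corollary 9.** *Consider the algorithm of Theorem 8.*

*(a) Given any correctly labelled data set, let $u_t$ be one of its rows on which some member counted in (i) errs, and stop if there is none. With probability $1-e^{-\Omega(n)}$, the process stops after at most $n$ rows, and at least 91% of the population then fits the whole data set.*

*(b) Let $T=\lceil n/\delta\rceil$ rows be drawn independently from any distribution. With probability at least $1-(T+1)e^{-n}-(2/e)^n$, at least 91% of $P_T$ has error at most $\delta$ under that distribution.*

*Proof.* In (a), each chosen row lies outside the span of the earlier ones, so at most $n$ are chosen. In (b), a fixed program with error above $\delta$ is correct on all $T$ rows with probability at most $e^{-n}$, and there are $2^n$ programs. Both claims now follow from (i). □

## 5. Subtree Crossover

We now replace concatenation by Koza's operator. The *subtree crossover* $\text{Cross}(X,Y)$ chooses a node of $X$ and a node of $Y$ uniformly at random, and replaces the subtree at the first node by the subtree at the second.

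We also allow HVL-Prime mutation, which inserts, deletes or substitutes a single leaf (see Lissovoi & Oliveto, 2019). We only use the facts that it does not inspect the rows and changes at most two coordinates of a program.

Figure 2 shows the algorithm. It uses brood selection (Tackett, 1994): a group of parents produces many children, and only one program from this *family* enters the next population.

```
1: draw independent uniform rows u_1, u_2, ...
   let S_t consist of the first j_0 + ⌊t/4⌋ of them
2: P_0 ← the first μ random programs that are fit on S_0
3: for t ← 0, 1, ... do
4:    evaluate P_t on S_t
5:    repeat μ times, independently
6:       choose A, B, C by independent tournaments
7:       create λ independent children as follows:
8:          X ← Edit(Cross(Edit(Cross(A, B)), C))
9:          with probability p_m:  X ← Edit(HVL-Prime(X))
10:      remove duplicates from the parents and children
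11:      add to P_{t+1} a uniformly random one of those
         with the fewest errors on S_t
```
Figure 2: The Brood GP.

**Theorem 10.** *There is a constant $C_0$ such that the following holds for every target with $|f|\ge13\log_2n$, and in particular for $\text{XOR}_n$. Let $\mu=\lceil C_0n\rceil$, $k\ge8\ln n$, $p_m\le1/2$, $\lambda=\lceil640n^3\ln n\rceil$ and $j_0=\lceil\log_2(n\mu\lambda)\rceil$. With probability $1-O(1/n)$, the Brood GP finds the target within $8n$ generations and $O(n^6\log n)$ evaluations, including initialisation. It uses at most $2n+O(\log n)$ rows, and every member of its populations has at most $n$ leaves.*

*Proof.* We will show that selection discards everything that variation produces except the parents and their sum. To this end, define an *ideal process* with the same rows and initial population. It uses extended tournaments, and each family contributes a uniformly random entry of its *list*
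$$(A,\ B,\ C,\ A+B+C).$$
It halts if no member is fit. We attach to each of its families a brood of $\lambda$ children, created as in lines 7–9 with fresh randomness. The ideal process ignores these children.

*The ideal process finds the target.* All list entries are fit on $S_t$. If the fit members of $P_t$ have bias $b$, the offspring have bias $(3b+b^3)/4$. For large $C_0$, all sampling errors in $P_0,\dots,P_{8n}$ are at most $1/200$ with probability $1-e^{-\Omega(n)}$. Assume that this holds.

Consider the largest absolute bias outside the span of the current rows. A bound $\beta\le1/5$ for the fit members gives the bound $0.76\beta+1/200$ for the next population. Four such steps take $1/5$ to less than $1/11$. A new row then leaves at least $5/11$ of the population fit, and by Lemma 2(a) raises the bound to at most $1/5$. Since the bound for $P_0$ is $1/200$, induction shows that at least $5/11$ of every population is fit.

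The rows of $S_{8n}$ span $\mathbb F_2^n$ with probability at least $1-2^{-n}$. In that case only $f$ is fit, so $f\in P_{8n}$. Hence $f$ appears in the list of one of the first $8n\mu$ families.

*A symmetry.* For an invertible matrix $G$, map every program $h$ to $f+G(h+f)$ and every row $u$ to $(G^{\mathsf T})^{-1}u$. This preserves uniform distributions and the error indicator $(h+f)\cdot u$. It also commutes with sums of three programs. The joint law of the rows and the ideal process, excluding the broods, is therefore invariant.

*Other children are not fit.* Call a family *ordinary* if its list does not contain $f$. Fix a family in generation $t$. Let $A_1,\dots,A_s$ be its distinct parents, let $e_i=A_i+f$, and let $U=S_t^\perp$. A program $w$ is fit exactly when $w+f\in U$. In an ordinary family, $e_1,\dots,e_s$ are linearly independent elements of $U$.

Condition on the family existing and being ordinary, on which of its parents coincide, and on $d=\dim U$. These conditions are invariant under the symmetry. Invertible matrices act transitively on the pairs consisting of an independent $s$-tuple and a $d$-dimensional subspace containing it. Hence $(e_1,\dots,e_s,U)$ is uniform among such pairs. Given the parents, the children are independent of $U$.

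A fit child $w$ outside the list must be of one of two kinds.

1. *$w+f$ is outside the span of the $e_i$.* A given such child is fit with conditional probability $(2^d-2^s)/(2^n-2^s)\le2^{d-n}$. Without conditioning, $E(2^{d-n})$ is the probability that a uniform vector is orthogonal to all rows, which is at most $2^{-j_0-\lfloor t/4\rfloor}+2^{-n}$. Summing over all children in $8n$ generations gives at most
$$8\mu\lambda2^{-j_0}+8n\mu\lambda2^{-n}=O(1/n).$$

2. *$w+f$ is in the span of the $e_i$.* A sum of an odd number of the $e_i$ would make $w$ a list entry. So $w=f+\Sigma$, where $\Sigma$ is one of at most four sums of an even number of distinct parents.

To bound the second kind, note that a subtree of an edited tree $X$ computes the restriction $X|_I$ of $X$ to an interval $I$ of indices. A crossover therefore yields $X+X|_I+Y|_J$ for two intervals $I$ and $J$. There are at most $n^{10}$ ways to choose the four intervals of line 8 and two coordinates containing those changed by mutation.

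Fix such a choice, and fix $\Sigma$. In each of the remaining coordinates, $w+\Sigma$ is a fixed linear form in the parents' bits at that coordinate. At least $|f|-2$ of these forms must equal 1. If the distinct parents were independent uniform vectors, this would have probability at most $2^{2-|f|}$. Their actual law is obtained by conditioning on the linear independence of the $e_i$, an event of probability at least $1/2$. The second kind thus occurs in the family with probability at most $32n^{10}2^{-|f|}\le32n^{-3}$, and in some family with probability $O(1/n)$.

*The sum of the parents is created.* Consider a family whose parents are pairwise distinct and differ from $f$. By the symmetry, $(A,B)$ is uniform among pairs of distinct vectors other than $f$. So $A$ and $B$ share at least $n/5$ variables, except with probability $e^{-\Omega(n)}$.

Let $x_i$ be a shared variable. If the first crossover replaces the leaf $x_i$ of $A$ by all of $B$, the result is $A+B+x_i$, whose edited tree contains $x_i$. If the second crossover replaces that leaf by all of $C$, the result is $A+B+C$. These events are disjoint for different $i$, so each child equals $A+B+C$ with probability at least
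$$\frac n5\cdot\frac1{(2n)^4}\cdot\frac12=\frac1{160n^3}.$$
The brood misses this sum with probability at most $n^{-4}$. Over all families, the failure probability is $O(n^{-2})$. If two parents coincide, then $A+B+C$ is itself a parent and need not be created.

*Coupling.* Suppose that none of these failures occurs. In an ordinary family, the distinct fit programs are then exactly the distinct entries of the list. All entries occur in the list with the same multiplicity, so line 11 has the same law as the ideal choice, and we let the two choices agree. By Observation 3, all tournaments agree as well, except with probability $24n\mu(2/3)^k=O(1/n)$.

The Brood GP therefore follows the ideal process up to the first family whose list contains $f$. In that family, $f$ is a parent or a child, so the Brood GP has found it.

It remains to count evaluations. A random program is fit on $S_0$ with probability at least $2^{-j_0}$. By a Chernoff bound, initialisation takes at most $2\mu2^{j_0}=O(n^6\log n)$ evaluations with probability $1-e^{-\Omega(n)}$. The generations take a further $O(n\mu\lambda)=O(n^5\log n)$. □

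## 6. Lower Bounds on Time and Population Size

A *black-box algorithm* may draw independent uniform rows, which it does not see, and execute any XOR program on any row drawn so far. Each execution reveals only whether the program is correct. The algorithm may be adaptive and has unlimited memory. We may assume that it executes every program it creates.

This model covers the Concatenation GP with random rows and the Brood GP. It also covers selection methods that use errors on individual rows.

**Theorem 11.** *Let $f$ be uniform in $\mathbb F_2^n$, and let $m\ge1$ be an integer. Suppose that a black-box algorithm makes at most $Q$ executions and uses at most $J$ rows for more than $m$ executions each. Then it finds $f$ with probability at most $Q\,2^{J+m-n}$.*

*Proof.* By fixing its own random choices, we may assume that the algorithm is deterministic. We compare the real experiment with a *null* experiment in which each row $u$ has an independent uniform label $y$.

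In the null experiment, the answers on a row are values of a uniformly random affine function $\alpha(h)=h\cdot u+y$. In the real experiment, $\alpha$ is conditioned on the event $\alpha(f)=0$, which has probability $1/2$.

Fix $f$ and a sequence of answers. In either experiment, the probability of the sequence is a product with one factor for each row. Conditioning increases each factor at most twofold. It leaves a factor unchanged if $f$ is outside the affine hull of the programs executed on that row, because $\alpha(f)$ is then independent of the answers.

Say that an execution *exposes* $f$ if its program is $f$, or if it is among the first $m$ executions on its row and brings $f$ into their affine hull. Before the first exposure, $f$ can lie in the hull only for rows used more than $m$ times. Thus each answer sequence leading up to a first exposure is at most $2^J$ times as likely in the real experiment as in the null experiment.

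In the null experiment the run is independent of $f$, and each execution exposes at most $2^m$ vectors. An exposure therefore occurs with probability at most $Q2^{m-n}$. As finding $f$ requires an exposure, the theorem follows. □

**Corollary 12.** *Let $0<\varepsilon<1$ be constant, $n$ sufficiently large, and the target uniformly random. A black-box algorithm making at most $Q$ executions succeeds with probability at most*

*(a) $Q2^{-\varepsilon n}$, if it uses each row for at most $(1-\varepsilon)n$ executions;*

*(b) $2Q2^{-\varepsilon n}$, if it uses at most $(1-\varepsilon)n$ rows;*

*(c) $Q2^{-n/4}$, if $Q\le n^2/8$.*

*Proof.* For (a), take $J=0$ and $m=\lfloor(1-\varepsilon)n\rfloor$. For (b), take $m=1$. For (c), take $m=\lfloor n/2\rfloor$, so that at most $Q/(m+1)\le n/4$ rows are used more than $m$ times. □

By (a), a GP that draws fresh uniform rows in each generation and evaluates at most $(1-\varepsilon)n$ programs on them needs exponential time, whatever its operators and training set size. The population size, number of rows and number of executions in Theorem 7 are thus all optimal up to constant factors.

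## 7. Conclusion

We have shown that GP with the function set $\{\text{XOR}\}$ can evolve parity in polynomial time from noise-free random examples. The systems use only error counts, and none of their operators inspects a training row. Table 1 summarises the results.

| System | Training set | Result |
|---|---|---|
| Concatenation GP | Complete | $\Omega(2^n)$ programs (Prop. 4) |
| Concatenation GP, constant $p\in(1/2,1)$ | One fresh uniform row | $O(n^2)$ executions (Th. 7) |
| Three-parent Concatenation GP, mutation probability at most $1/20$ | Growing, by counterexamples | At most $n$ generations (Cor. 9) |
| Brood GP with subtree crossover and editing | Growing, uniform rows | $O(n^6\log n)$ evaluations† (Th. 10) |
| Any black-box algorithm | Uniform rows | $\Omega(n^2)$ executions‡ (Cor. 12) |
| Any black-box algorithm, at most $(1-\varepsilon)n$ executions per row | Uniform rows | $2^{\Omega(n)}$ executions‡ (Cor. 12) |

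† For targets with at least $13\log_2n$ variables. ‡ For a uniformly random target.

Table 1: Bounds for evolving parities with $F=\{\text{XOR}\}$. Upper bounds hold with high probability for the parameters in the cited statements. Lower bounds refer to constant success probability.

These results bear on how the limits of GP should be studied. Non-evolvability in Valiant's model does not imply hardness for a population whose members share their test cases. Likewise, failure on the complete truth table does not predict failure on small training sets, since the same algorithm can be exponentially faster with one row per generation.

Several questions remain open. The constants in our population sizes are large, and we have not tried to optimise them. We do not know at which training set size the Concatenation GP becomes inefficient, or whether Theorem 10 holds without editing and brood selection. Our analysis also relies on every program being linear. The most interesting next step is to decide whether GP can evolve parity efficiently with a complete function set such as $\{\text{AND},\text{OR},\text{NAND},\text{NOR}\}$.

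## References

Abbe, E., & Sandon, C. (2020). On the universality of deep learning. In *Advances in Neural Information Processing Systems 33*.

Dang, D.-C., Kalkreuth, R., & Opris, A. (2026). Runtime analysis of Cartesian genetic programming in evolving Boolean functions. *CoRR*, abs/2606.15923.

Doerr, B., Lissovoi, A., & Oliveto, P. S. (2023). (1+1) genetic programming with functionally complete instruction sets can evolve Boolean conjunctions and disjunctions with arbitrarily small error. *Artificial Intelligence*, *319*, 103906.

Gathercole, C., & Ross, P. (1994). Dynamic training subset selection for supervised learning in genetic programming. In *Proceedings of PPSN III*, pp. 312–321.

Gonçalves, I., & Silva, S. (2013). Balancing learning and overfitting in genetic programming with interleaved sampling of training data. In *Proceedings of EuroGP 2013*.

Helmbold, D., Sloan, R., & Warmuth, M. K. (1992). Learning integer lattices. *SIAM Journal on Computing*, *21*(2), 240–266.

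Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, *58*(301), 13–30.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, *45*(6), 983–1006.

Kötzing, T., Lagodzinski, J. A. G., Lengler, J., & Melnichenko, A. (2018). Destructiveness of lexicographic parsimony pressure and alleviation by a concatenation crossover in genetic programming. In *Proceedings of PPSN XV, Part II*, pp. 42–54.

Koza, J. R. (1992). *Genetic Programming: On the Programming of Computers by Means of Natural Selection*. MIT Press.

Krawiec, K., Błądek, I., & Swan, J. (2017). Counterexample-driven genetic programming. In *Proceedings of GECCO 2017*.

Langdon, W. B., & Poli, R. (2002). *Foundations of Genetic Programming*. Springer.

Lissovoi, A., & Oliveto, P. S. (2019). On the time and space complexity of genetic programming for evolving Boolean conjunctions. *Journal of Artificial Intelligence Research*, *66*, 655–689.

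Mambrini, A., & Oliveto, P. S. (2016). On the analysis of simple genetic programming for evolving Boolean functions. In *Proceedings of EuroGP 2016*, pp. 99–114.

Oltean, M. (2004). Solving even-parity problems using traceless genetic programming. In *Proceedings of the IEEE Congress on Evolutionary Computation*. Also *CoRR*, abs/2110.02014.

Raghavendra, P. (2012). A randomized algorithm for linear equations over prime fields. Manuscript.

Raz, R. (2016). Fast learning requires good memory: A time-space lower bound for parity learning. In *Proceedings of FOCS 2016*.

Tackett, W. A. (1994). *Recombination, Selection, and the Genetic Construction of Computer Programs*. Ph.D. thesis, University of Southern California.

Valiant, L. G. (2009). Evolvability. *Journal of the ACM*, *56*(1).
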